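# Semidefinite Relaxations Match the Rollout Guarantee of Optimal Model Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A state representation that predicts one-step rewards and its own successor features also predicts the rewards of every action sequence. Lehnert and Littman (2019) proved a bound of this kind and left open how hard it is to compute such a representation. This paper answers the question for encoders that are linear in a given dictionary, a class that contains every encoder of a finite control problem. First, it shows that minimizing the one-step loss is NP-hard, even within an exponential factor and with any constant factor more features. Then, it shows that the guarantee of the minimizer can be obtained without finding the minimizer. From one-step data with adequate coverage, a polynomial-time algorithm computes $2d-1$ features whose error on every action sequence is at most $\sqrt3$ times the smallest rollout bound of any contractive $d$-dimensional model. The dynamics need not be symmetric or low rank, and the dictionary need not be closed under them. Lastly, it removes the contraction assumption at the cost of a polynomial factor.

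**Keywords:** Reinforcement Learning, Successor Features, Model Reductions, Linear Action Models, Semidefinite Programming

## 1. Introduction

A model-based reinforcement-learning (RL) agent compares action sequences by predicting their rewards. In a large control problem these predictions are made from a small number of state features. Because a planner searches over sequences, the features must be accurate for all of them, including those that random behavior would almost never produce.

Lehnert and Littman (2019) proposed learning such *model features* by fitting one-step rewards together with successor features (SFs) (Dayan, 1993; Barreto et al., 2017). For one-hot features, a zero loss certifies a model reduction in the sense of Givan et al. (2003). For real-valued features with contractive latent transitions, a small loss certifies a linear action model (Yao and Szepesvári, 2012) whose error grows linearly with the rollout length. Their loss is not convex. They minimized it by gradient descent and listed the complexity of computing approximate model reductions as an open problem. The same difficulty arises in self-predictive representation learning (Tang et al., 2023), whose prediction residual is a linear transform of the SF residual.

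This paper separates minimizing the loss from obtaining the predictions that a small loss certifies. The first task is NP-hard (Theorem 1). The second can be done in polynomial time, losing a factor of two in dimension and a factor of $\sqrt3$ in error (Theorem 2). The algorithm never searches over latent models. It relaxes the set of all action sequences to a convex set, and every contractive model turns out to satisfy its rollout bound on the whole relaxed set. We then show how to fit latent transitions to the resulting features, how to make the guarantee uniform over states, and how to dispense with contraction (Theorems 3–5).

## 2. Linear Action Models and Rollout Predictions

Consider a Markov decision process (MDP) with an arbitrary state space, $A$ actions, and expected rewards $r(s,a)$. Fix a horizon $T\ge2$ and a start distribution $\nu$. For an action sequence $u=a_1\cdots a_t$ with $1\le t\le T$, the *rollout function* is
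$$f_u(s)=\mathbb E[r(s_t,a_t)\mid s_1=s,\ a_1,\dots,a_t].$$
We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$ for the spectral and Frobenius norms.

States are presented through a *dictionary* $x(s)\in\mathbb R^D$, normalized so that $\mathbb E_\nu[xx^\top]=I$. A matrix $W\in\mathbb R^{D\times d}$ defines features $\phi_s=W^\top x(s)$. In a finite MDP, a scaled one-hot dictionary represents every encoder. The quality of a representation depends only on the column space $V$ of its matrix:
$$\operatorname{Err}(V)=\max_{u}\ \min_{v\in V}\ \|f_u-x^\top v\|_\nu .$$
With $v_u=\mathbb E_\nu[xf_u]$, every $v\in\mathbb R^D$ satisfies
$$\|f_u-x^\top v\|_\nu^2=\|f_u-x^\top v_u\|_\nu^2+|v_u-v|^2. \tag{1}$$

A *record* for the pair $(s,a)$ is a random vector $z=(x(s),x',\hat r)\in\mathbb R^{2D+1}$, where $x'$ and $\hat r$ are unbiased estimates of $\mathbb E[x(s')\mid s,a]$ and $r(s,a)$. It may come from one transition, from an average of several, or from exact expectations. We fix one such procedure. The algorithms receive the matrices $\Xi_a=\mathbb E[zz^\top]$, where $s$ is drawn from a data distribution $\mu$, and the following constant $C$.

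**Assumption 1 (Coverage).** If $s_1\sim\nu$ and any sequence $a_1\cdots a_t$ with $t\le T$ is followed, a record $z_t$ for $(s_t,a_t)$ satisfies $\mathbb E[z_tz_t^\top]\preceq C\,\Xi_{a_t}$.

The assumption holds whenever the distribution of $s_t$ has density at most $C$ with respect to $\mu$, which is the usual concentrability condition (Chen and Jiang, 2019). The algorithms work with any matrices $\Xi_a$ that satisfy it. We set $\beta=(C\max_a\|\Xi_a\|_2)^{1/2}$ and note that $\beta\ge1$.

**Definition 1 (Model).** A *model* of dimension $d$ consists of $W\in\mathbb R^{D\times d}$, matrices $M_a\in\mathbb R^{d\times d}$, and vectors $w_a\in\mathbb R^d$. It is *contractive* if $\|M_a\|_2\le1$ for all $a$. Define $G_a$ and $g_a$ by
$$z^\top G_a=x'^\top W-x(s)^\top WM_a,\qquad z^\top g_a=\hat r-x(s)^\top Ww_a .$$
The one-step errors of the model are given by
$$\varepsilon_P^2=\max_a\operatorname{tr}(G_a^\top\Xi_aG_a),\qquad \varepsilon_r^2=\max_a g_a^\top\Xi_ag_a .$$
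With $\omega=\max_a|w_a|$, its *rollout bound* is
$$\eta=\sqrt C\,\big(\varepsilon_r+(T-1)\,\omega\,\varepsilon_P\big).$$

Contraction is Assumption 1 of Lehnert and Littman (2019). For a discount $\gamma\in(0,1)$ and the uniformly random policy, their SF matrices are $F^\pi=(I-\gamma\bar M)^{-1}$ and $F^a=I+\gamma M_aF^\pi$, where $\bar M$ is the average of the $M_a$. Their SF residual equals $\gamma z^\top G_aF^\pi$. Its root mean square $\varepsilon_\psi$, maximized over actions, therefore satisfies
$$(1-\gamma)\,\varepsilon_\psi\le\gamma\,\varepsilon_P\le(1+\gamma)\,\varepsilon_\psi .$$
Every result below can thus be restated for the SF loss.

A model predicts $f_u$ by $x^\top W\theta_u$, where $\theta_u=M_{a_1}\cdots M_{a_{t-1}}w_{a_t}$. The next lemma is the mean-square form of their Theorem 3.

**Lemma 1 (Rollout Bound).** Every contractive model satisfies $\|f_u-x^\top W\theta_u\|_\nu\le\eta$ for all $u$.

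Let $\eta_d$ be the infimum of $\eta$ over contractive models of dimension at most $d\le D$. This is the best guarantee that Lemma 1 could give for a global minimizer of the one-step loss. All proofs are in Appendix A. Theorems are stated for exact solutions of convex programs, and Appendix B accounts for finite precision.

## 3. Minimizing the Loss Is Hard

The direct route to $\eta_d$ is to find a model with small one-step errors. Rescaling $W$ and $w_a$ in opposite directions changes no prediction, so we use the scale-invariant loss $\mathcal L=\varepsilon_r+\omega\varepsilon_P$.

**Theorem 1 (Hardness of the Loss).** Fix $c\ge1$. Given $d$ and an MDP with $n$ states, with uniform $\mu=\nu$, a one-hot dictionary, and exact records, it is NP-hard to distinguish the following cases:

1. Some contractive model of dimension at most $d$ has $\mathcal L\le2^{-n^{1/5}}$.
2. Every contractive model of dimension at most $cd$ has $\mathcal L>n^{-4}$.

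In the reduction, an exponentially small perturbation of the reward feature is amplified until it encodes a hitting set. The hard choices concern directions that one-step consistency requires but that hardly affect any rollout. An algorithm that aims only at rollouts may therefore be able to avoid them.

## 4. Convex Relaxations Recover the Rollout Guarantee

By Eq. (1), we need a subspace close to all of the exponentially many vectors $v_u$. Section 4.1 describes one such vector through one-step statistics. Section 4.2 describes all of them at once and gives the main result. The remaining sections extend it.

### 4.1 Moment Chains

We split a matrix with $2D+1$ columns as $H=(H^-,H^+,h)$, matching the three parts of a record.

**Definition 2 (Chain).** A *chain* for $u=a_1\cdots a_t$ is a list $H_1,\dots,H_t\in\mathbb R^{D\times(2D+1)}$ such that
$$H_1^-=I,\qquad H_{i+1}^-=H_i^+,\qquad H_i^\top H_i\preceq C\,\Xi_{a_i}.$$
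Its *end* is $H_t^+$ and its *output* is $h_t$. A *null chain* is defined in the same way with $H_1^-=0$.

**Lemma 2 (Chains Predict Rollouts).** The matrices $H_i=\mathbb E[x(s_1)z_i^\top]$ form a chain for $u$ with output $v_u$, called the *true chain*. For every chain for $u$ and every contractive model, $|h_t-W\theta_u|\le\eta$.

Finding a chain for a given $u$ is a convex problem, and its output is within $2\eta_d$ of $v_u$. The difficulty lies in the choice of $u$. Even maximizing expected reward over action sequences is NP-hard (Papadimitriou and Tsitsiklis, 1987).

### 4.2 Relaxing the Choice of Actions

We let matrix entries be vectors in a Euclidean space of unrestricted dimension. Such matrices are written in bold, and $\|\mathbf X\|^2$ is the sum of the squared lengths of the entries. Multiplying $\mathbf X$ on either side by a real matrix $Y$ scales this norm by at most $\|Y\|_2$.

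**Definition 3 (Relaxed Chain).** A *relaxed chain* consists of a unit vector $\mathbf e$, numbers $p_{t,a}\ge0$ with $\sum_ap_{t,a}=1$, and $D\times(2D+1)$ matrices $\mathbf H_{t,a}$ for $t\le T$, such that:

1. $\sum_a\mathbf H^-_{1,a}=\mathbf eI$ and $\sum_a\mathbf H^-_{t+1,a}=\sum_a\mathbf H^+_{t,a}$.
2. For $a\ne b$, every entry of $\mathbf H_{t,a}$ is orthogonal to every entry of $\mathbf H_{t,b}$.
3. $\|\mathbf H_{t,a}c\|^2\le C\,p_{t,a}\,c^\top\Xi_ac$ for all $c\in\mathbb R^{2D+1}$.

Its output at time $t$ is $\mathbf v_t=\sum_a\mathbf h_{t,a}$. Let $\mathcal G$ be the set of $D\times D$ Gram matrices of the entries of such outputs, over all relaxed chains and all $t\le T$.

These conditions are linear equations and linear matrix inequalities in the $p_{t,a}$ and the Gram matrix of all the vectors. Maximizing a linear function over $\mathcal G$ therefore takes $T$ semidefinite programs of polynomial size.

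**Lemma 3 (The Relaxation Preserves Rollout Bounds).** The set $\mathcal G$ contains $v_uv_u^\top$ for every $u$. For every contractive model, every $\Gamma\in\mathcal G$, and every real matrix $Y$ with $D$ columns,
$$\operatorname{tr}(Y\Gamma Y^\top)^{1/2}\le\omega\|YW\|_F+\eta\|Y\|_2 .$$

When $Y$ projects onto the orthogonal complement of the model's features, the right side is at most $\eta$. A relaxed chain may split among the actions at every step, but the pieces are orthogonal, and applying a different contraction to each piece is again a contraction. One set $\mathcal G$ thus lies close to the feature space of every good model.

**Algorithm 1** (input: dimensions $d\le k\le D$)

1. Minimize the convex function $\max_{\Gamma\in\mathcal G}\operatorname{tr}(Y\Gamma)$ subject to $0\preceq Y\preceq I$ and $\operatorname{tr}(I-Y)=d$.
2. Return the span $V$ of the eigenvectors of $Y$ with the $k$ smallest eigenvalues.

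If $k>D$, the algorithm returns $\mathbb R^D$.

**Theorem 2 (Learning Model Features).** Under Assumption 1, Algorithm 1 runs in polynomial time and returns at most $k$ features with
$$\operatorname{Err}(V)\le\eta_d\sqrt{1+\frac{k+1}{k+1-d}} .$$
In particular, $k=2d-1$ gives error at most $\sqrt3\,\eta_d$, and $k=d$ gives error at most $\sqrt{d+2}\,\eta_d$.

No model has to be exact, and the factor $\sqrt3$ does not depend on the dictionary, the horizon, the number of actions, or any condition number. Prediction weights for a given $u$ are obtained by projecting the output of any chain for $u$ onto $V$. This adds at most $2\eta_d$ to the error.

### 4.3 Latent Transitions and Uniform Predictions

If the comparison model has well-conditioned features, the weights can also be generated by a small latent model. Whitened features correspond to $\kappa=1$ below.

**Theorem 3 (Latent Transitions).** Given $d$ and $\kappa\ge1$, one can compute in polynomial time a contractive model $(\hat W,\hat M_a,\hat w_a)$ of dimension at most $2d-1$ such that
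$$\|f_u-x^\top\hat W\hat\theta_u\|_\nu\le8\kappa\beta T\eta\quad\text{for all }u.$$
Here $\eta$ is the rollout bound of any contractive model of dimension at most $d$ whose matrix $W$ has condition number at most $\kappa$.

Lehnert and Littman measure errors in the worst case over states. For a known finite MDP, the relaxation applies in that setting too. It needs no coverage assumption, and the error does not depend on the number of states.

**Theorem 4 (Uniform Predictions).** Consider a known finite MDP with rewards in $[-1,1]$. Suppose that features $\phi_s\in\mathbb R^d$, contractions $M_a$, and vectors with $|w_a|\le\omega$ satisfy
$$|\phi_s^\top w_a-r(s,a)|\le\bar\varepsilon_r,\qquad |\mathbb E[\phi_{s'}^\top\mid s,a]-\phi_s^\top M_a|\le\bar\varepsilon_P$$
for all $s,a$. Put $\bar\eta=\bar\varepsilon_r+(T-1)\omega\bar\varepsilon_P$. Given $d$ and $\xi\in(0,1)$, one can compute $k\le d$ states $c_1,\dots,c_k$ and features $\hat\phi_s\in\mathbb R^k$ such that, for all $s$ and $u$,
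$$\Big|f_u(s)-\sum_{i=1}^k\hat\phi_s(i)f_u(c_i)\Big|\le\max\{\xi,\ 2(d+1)^2\bar\eta\}.$$
The running time is polynomial in the size of the MDP, $T$, and $\log(1/\xi)$.

### 4.4 Models Without Contraction

Contraction excludes some natural models. With one-hot features, an action that merges two blocks has $\|M_a\|_2\ge\sqrt2$, and the argument for Lemma 3 loses this factor at every step.

A second relaxation handles arbitrary $M_a$. It splits a sequence at every position and writes a telescoping identity in the prefixes and suffixes. In this identity, the error of a prefix is always multiplied by the error of a suffix. Polynomial losses then act on a second-order term and do not compound.

For each action, compute any one-step chain $(I,B_a,b_a)$. A semicolon denotes vertical stacking. Put $J=(I;0)\in\mathbb R^{2D\times D}$ and $m=2D(2D+1)$. For $H\in\mathbb R^{2D\times(2D+1)}$ and $S=(N;R)\in\mathbb R^{2D\times D}$, define the bilinear map
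$$\Lambda_a(H,S)=H^+\otimes N-H^-\otimes(B_aN+2\beta R).$$
A *spanner* of a compact subset of $\mathbb R^m$ is a list of at most $m$ of its points that expresses every point of the set with coefficients in $[-2,2]$. It can be found with polynomially many linear optimizations over the set (Awerbuch and Kleinberg, 2008).

**Algorithm 2** (input: dimension $d$)

1. Set $\mathcal K_0=\{\sigma J:|\sigma|\le1\}$. For $\ell=0,\dots,T-1$, perform steps 2 and 3.
2. Let $\mathcal H_{\ell,a}=\{H:H^-\in\mathcal K_\ell,\ H^\top H\preceq C\Xi_a\}$. Compute spanners $\{H_{a,i}\}$ of $\mathcal H_{\ell,a}$ and $\{S_j\}$ of $\mathcal K_\ell$.
3. Let $\mathcal K_{\ell+1}$ consist of all $X$ with $\|X\|_2\le\beta$ for which some $N_0\in\mathbb R^{D\times D}$ and some coefficients satisfy
$$X\otimes I-J\otimes N_0=\sum_{a,i,j}c_{aij}\Lambda_a(H_{a,i},S_j),\qquad\sum_{a,i,j}|c_{aij}|\le8Tm^2. \tag{2}$$
4. From each $H_{a,i}$ of the last round, take the first $D$ entries of its last column. Return the span $V$ of the top $d$ left singular vectors of the matrix formed by these columns.

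Each set has an explicit semidefinite description of polynomial size, because only the spanners pass from one round to the next.

**Theorem 5 (Arbitrary Latent Transitions).** Under Assumption 1, Algorithm 2 runs in polynomial time and returns $d$ features. For every model of dimension at most $d$ with $W^\top W=I$, contractive or not,
$$\operatorname{Err}(V)=O\big(\sqrt{AC}\;T^2D^8\beta^5\big)\cdot\max(\varepsilon_P,\varepsilon_r).$$

The condition $W^\top W=I$ only selects a basis of the feature space.

### 4.5 Learning from Samples

**Corollary 1 (Sample Complexity).** Suppose every record has norm at most $\rho$. For $\lambda>0$, let $\hat\Xi_a$ be the empirical second moment of
$$n\ge10\,(1+\rho^2/\lambda)\log\big(2A(2D+1)/\delta\big)$$
independent records per action. Run the algorithms on $2(\hat\Xi_a+\lambda I)$. With probability at least $1-\delta$:

1. Theorem 2 holds with $\eta_d$ replaced by $\sqrt3\,\eta+3\sqrt{C\lambda}\,(1+T\omega\|W\|_F)$, for every contractive model of dimension at most $d$.
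2. Suppose the density ratios are at most $C$, and some $d$-dimensional model predicts expected rewards and expected next features exactly. Let each record average $n_0$ independent single-transition records of norm at most $\rho$. For $n_0$ and $1/\lambda$ polynomial in $D,A,T,C,\rho,1/\alpha$, Algorithm 2 achieves $\operatorname{Err}(V)\le\alpha$.

The second statement covers every bisimulation with $d$ blocks whose indicator functions lie in the span of the dictionary.

## 5. Discussion

Exact reductions of a known finite system are classical: bisimulations are found by partition refinement (Givan et al., 2003), and minimal linear models by linear algebra (Schützenberger, 1961). Even-Dar and Mansour (2003) proved that finding a smallest approximate aggregation is NP-hard. Theorem 1 concerns real-valued features and leaves slack in both dimension and error.

The closest algorithm for approximate linear reduction is that of Kiefer and Wachter (2014). It bounds the error on every word of a weighted automaton, but does not compare the output dimension with that of the best approximate model. Balanced truncation of switched systems (Petreczky et al., 2013) requires a quadratic Lyapunov function for the full system. Theorem 2 requires one only for the unknown small model, and Theorem 5 requires none.

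Haseli and Cortés (2023) and Shah and Cortés (2026) prune a dictionary to an approximately invariant subspace, aiming to retain a large subspace. Our guarantee compares a small output with every small approximate model. Analyses of self-predictive gradient dynamics (Tang et al., 2023; Khetarpal et al., 2024) characterize the learned features under symmetric transitions. Representation learning in low-rank MDPs (Agarwal et al., 2020) allows nonlinear encoders, but assumes a low-rank kernel and an optimization oracle. Golowich et al. (2025) learn approximately low-rank sequence models from queries, with error measured over random sequences. We know of no earlier polynomial-time algorithm that matches the rollout bound of the best small model on all action sequences.

Several ingredients are borrowed. Chains use the moment-matching idea of marginalized importance sampling (Liu et al., 2018). Splitting a vector into orthogonal pieces to relax a discrete choice is standard, and Barnum et al. (2003) use it across time steps. Algorithm 1 uses the subspace relaxation of Varadarajan et al. (2007). Theorem 4 uses the maximum-volume argument of Goreinov and Tyrtyshnikov (2011). The new steps are Lemma 3, the second-order relaxation of Section 4.4, and the hardness construction.

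The results have limits. They concern fixed action sequences and make no claim about the values of arbitrary closed-loop policies. The benchmark is the best rollout *bound*, which may exceed the best actual error. With single-transition records, $\varepsilon_P$ includes the variance of the next features, as does the sampled loss of Lehnert and Littman. Corollary 1 removes this variance by resampling. Theorems 2, 4, and 5 return features, while latent transition matrices are obtained only under the conditioning assumption of Theorem 3.

## 6. Conclusion

The one-step loss of model features is NP-hard to minimize, yet the existence of a low-loss model is enough for efficient representation learning. Such a model constrains a convex relaxation of all action sequences, and features can be fitted to that relaxation directly. Whether Theorem 5 holds with a factor independent of the dictionary size remains open.

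## Appendix A. Proofs of Theoretical Results

The first two lemmas follow from the same telescoping sum.

**Proof of Lemma 1.** Records are unbiased, so
$$f_u(s_1)-x(s_1)^\top W\theta_u=\mathbb E\Big[z_t^\top g_{a_t}+\sum_{i<t}z_i^\top G_{a_i}\theta_{a_{i+1}\cdots a_t}\ \Big|\ s_1\Big].$$
Every $\theta$ has length at most $\omega$. By Jensen's inequality and Assumption 1, the first term contributes at most $\sqrt C\varepsilon_r$ to the norm, and each other term at most $\sqrt C\omega\varepsilon_P$. ∎

**Proof of Lemma 2.** Let $y(s_1)\in\mathbb R^D$ satisfy $\mathbb E[yy^\top]\preceq I$, and put $H_i=\mathbb E[yz_i^\top]$. Unbiasedness gives $H_{i+1}^-=H_i^+$. By Cauchy–Schwarz,
$$|H_ic|^2\le\mathbb E(z_i^\top c)^2\le C\,c^\top\Xi_{a_i}c .$$
The choice $y=x$ gives a chain with output $v_u$. Any such $y$ with $\mathbb E[yx^\top]=0$ gives a null chain.

Next, every matrix with $H^\top H\preceq C\Xi_a$ satisfies, for every model,
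$$\|H\|_2\le\beta,\qquad\|H^+W-H^-WM_a\|_F\le\sqrt C\varepsilon_P,\qquad|h-H^-Ww_a|\le\sqrt C\varepsilon_r . \tag{3}$$
For a chain,
$$h_t-W\theta_u=H_tg_{a_t}+\sum_{i<t}H_iG_{a_i}\theta_{a_{i+1}\cdots a_t},$$
and Eq. (3) bounds its length by $\eta$. ∎

The hardness proof uses a Hadamard matrix to prevent a contractive model from discarding a signal that decays in the MDP.

**Proof of Theorem 1.** We reduce from hitting set. For every constant $c$, given nonempty sets $S_j\subseteq[m]$ and $k\ge1$, it is NP-hard to distinguish an optimum of at most $k$ from an optimum above $7ck$ (Raz and Safra, 1997). Replace an instance of size $N$ by $N$ disjoint copies. Then $N\le k\le N^2$, and $m$ and $\sum_j|S_j|$ are at most $N^2$. Set $L=k$ and $d=7k$.

*Construction.* We define signed matrices $K_a$ on a set of nodes, with absolute row sums at most one. Each node $i$ has two states $i^\pm$, and there is an absorbing sink. Under action $a$, state $i^\sigma$ moves to $j^{\sigma\operatorname{sign}K_a(i,j)}$ with probability $|K_a(i,j)|$. The remaining probability goes to the sink.

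Designate an element $e_j$ of each $S_j$. The *lanes* are $0$ and the pairs $(j,e)$ with $e\in S_j\setminus\{e_j\}$. Lane $\ell$ has nodes $y_{i,\ell}$ for $0\le i\le L$, and nodes $y^b_{i,\ell}$ for $0\le i<L$ and $b\in[4]$. Each element $e$ has a node $o_e$. The states $y_{0,0}^\pm$ have reward $\pm1$, and all other rewards are zero.

Let $(\sigma_{hb})$ be a $4\times4$ Hadamard matrix. The actions have the following nonzero entries.

- *Split $h\in[4]$:* $K(y^b_{i,\ell},y_{i,\ell})$ equals $\sigma_{hb}/2$ on lane $0$ and $\sigma_{hb}$ on the other lanes.
- *Select $b\in[4]$:* $K(y_{i+1,\ell},y^b_{i,\ell})=1$.
- *Test $(j,e)$ for $e\in S_j$:* only row $o_e$ is nonzero. If $e\ne e_j$, it has entry $1/m$ at $y_{L,(j,e)}$. If $e=e_j$, it has entry $1/m$ at $y_{L,0}$ and $-1/m$ at every $y_{L,(j,e')}$.

For each $j$, the test rows sum to $1/m$ times the indicator of $y_{L,0}$. There are $n=O(N^4)$ states, so $L\ge n^{1/5}$ for large $N$.

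*A small hitting set gives a small loss.* Select from each $S_j$ an element of a hitting set of size at most $k$. Put $\chi_{(j,e)}=1$ if $e$ is selected for $j$, and $0$ otherwise. Use the following features on nodes, each zero where unspecified:

- $\alpha_i$ equals $1$ at $y_{i,0}$ and $2^{i-L}\chi_\ell$ at $y_{i,\ell}$ for $\ell\neq0$;
- $\alpha_i^b$ equals $1$ at $y^b_{i,0}$ and $2^{i+1-L}\chi_\ell$ at $y^b_{i,\ell}$ for $\ell\ne0$;
- the indicator of $o_e$, for each selected $e$.

Extend them to the states $i^\pm$ with signs $\pm$, and by zero at the sink. There are at most $5L+1+k\le d$ features.

Split $h$ maps $\alpha_i$ to $\sum_b(\sigma_{hb}/2)\alpha_i^b$ for $i<L$. Select $b$ maps $\alpha_i^b$ to $\alpha_{i+1}$. Test $(j,e)$ maps $\alpha_L$ to $1/m$ times the indicator of $o_e$ if $e$ is selected for $j$. All other images are zero. Hence $\varepsilon_P=0$. Each $M_a$ is a contraction, since its columns have disjoint supports and length at most one. Predicting rewards by $\alpha_0$ gives $\varepsilon_r\le2^{-L}$.

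*A small loss gives a small hitting set.* Suppose a contractive model has $\mathcal L\le n^{-4}$. Then $\omega>0$, and we rescale to $\omega=1$. Every per-state error is at most $\sqrt n\,\mathcal L\le\delta:=n^{-3}$. Let $\Psi$ have rows $\psi(i)=(\phi_{i^+}-\phi_{i^-})^\top/2$. The sink cancels in these differences, so
$$|(K_a\Psi)(i)-\psi(i)M_a|\le\delta\quad\text{for all }i,a. \tag{4}$$

Put $p_i=|\psi(y_{i,0})|$. The reward error gives $p_0\ge1-\delta$. Apply Eq. (4) to Split $h$ at the nodes $y^b_{i,0}$ and sum with signs $\sigma_{hb}$. Contraction gives
$$\Big|\sum_b\sigma_{hb}\,\psi(y^b_{i,0})\Big|\ge2p_i-4\delta .$$
The squares of the left side, summed over $h$, equal $4\sum_b|\psi(y^b_{i,0})|^2$. Thus some $b$ has $|\psi(y^b_{i,0})|\ge p_i-2\delta$. Eq. (4) for Select $b$ then gives $p_{i+1}\ge p_i-3\delta$. Consequently $p_L\ge1/2$.

For each $j$, some Test $(j,e)$ therefore makes the only nonzero row of $K_a\Psi$ at least $1/(2m^2)$ long. Multiply Eq. (4) by the unit vector along that row and rescale. This yields a vector in the column space of $\Psi$ that is entrywise within $2m^2\delta\le1/(4m)$ of the indicator of $o_e$. Such vectors for distinct $e$ are linearly independent by diagonal dominance. These elements form a hitting set, so the dimension of the model is at least the optimum. ∎

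We now turn to the main result.

**Proof of Lemma 3.** Extend $u$ to length $T$ and take its true chain. Set $p_{t,a}=\mathbb 1[a=a_t]$ and $\mathbf H_{t,a}=p_{t,a}H_t\mathbf e$. This is a relaxed chain, so $v_uv_u^\top\in\mathcal G$.

Now take any relaxed chain, and let $\delta_t=\|\sum_aY\mathbf H^-_{t,a}W\|$. Condition 1 gives $\delta_1=\|YW\|_F$ and
$$\sum_aY\mathbf H^-_{t+1,a}W=\sum_aY\mathbf H^-_{t,a}WM_a+\sum_aY\mathbf H_{t,a}G_a .$$
By condition 2, the summands within each sum are mutually orthogonal. Therefore
$$\Big\|\sum_aY\mathbf H^-_{t,a}WM_a\Big\|^2=\sum_a\|Y\mathbf H^-_{t,a}WM_a\|^2\le\sum_a\|Y\mathbf H^-_{t,a}W\|^2=\delta_t^2 .$$
Condition 3, applied to each column of $G_a$, gives
$$\Big\|\sum_aY\mathbf H_{t,a}G_a\Big\|^2\le\|Y\|_2^2\sum_aCp_{t,a}\varepsilon_P^2=\|Y\|_2^2\,C\varepsilon_P^2 .$$
Hence $\delta_{t+1}\le\delta_t+\|Y\|_2\sqrt C\varepsilon_P$. The same two estimates apply to
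$$Y\mathbf v_t=\sum_aY\mathbf H^-_{t,a}Ww_a+\sum_aY\mathbf H_{t,a}g_a$$
and show that $\|Y\mathbf v_t\|\le\omega\delta_t+\|Y\|_2\sqrt C\varepsilon_r$. Since $\|Y\mathbf v_t\|^2=\operatorname{tr}(Y\Gamma Y^\top)$, the lemma follows. ∎

**Proof of Theorem 2.** Take a contractive model of dimension at most $d$, and a $d$-dimensional subspace containing the columns of $W$. The projection onto the orthogonal complement of this subspace is feasible in step 1. By Lemma 3 its objective is at most $\eta^2$. The minimizer $Y$ therefore satisfies $v_u^\top Yv_u\le\eta_d^2$ for every $u$.

The eigenvalues of $I-Y$ are nonnegative and sum to $d$, so all but the $k$ largest are at most $d/(k+1)$. With $\Pi_V$ the orthogonal projection onto $V$, this gives $Y\succeq(1-\frac d{k+1})(I-\Pi_V)$. Thus
$$|v_u-\Pi_Vv_u|^2\le\frac{k+1}{k+1-d}\,\eta_d^2 . \tag{5}$$
Lemma 1 and Eq. (1) give $\|f_u-x^\top v_u\|_\nu\le\eta_d$. Applying Eq. (1) with $v=\Pi_Vv_u$ proves the bound. Values and subgradients of the objective in step 1 come from semidefinite programs, so the ellipsoid method applies. ∎

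The next proof uses Lemma 3 with a matrix $Y$ that is not a projection.

**Proof of Theorem 3.** Run Algorithm 1 with $k=2d-1$, and compute one-step chains $(I,B_a,b_a)$. Over matrices satisfying $I\preceq Q\preceq\kappa^2I$ and $N_a^\top QN_a\preceq Q$, minimize
$$\max_{a,\ \Gamma\in\mathcal G}\ \operatorname{tr}\big(\Gamma\,(N_a-B_a)^\top Q\,(N_a-B_a)\big).$$
The program is convex in the variables $Q$ and $QN_a$, because $(K,Q)\mapsto K^\top Q^{-1}K$ is jointly matrix convex. Write $|v|_Q=|Q^{1/2}v|$.

To bound the optimum, let $W^\dagger$ be the pseudoinverse of the comparison matrix $W$. The choice
$$Q=\|W\|_2^2\,W^{\dagger\top}W^\dagger+I-WW^\dagger,\qquad N_a=WM_aW^\dagger$$
is feasible. For $Y=Q^{1/2}(N_a-B_a)$, Eq. (3) gives $\omega\|YW\|_F\le\kappa\eta$ and $\|Y\|_2\le\kappa(1+\beta)$. By Lemma 3, the optimal solution therefore satisfies $|(N_a-B_a)v_u|_Q\le3\kappa\beta\eta$ for all $a,u$.

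For sequences $u$ of length less than $T$, Lemma 2 and Eq. (3) give
$$|v_{au}-B_av_u|\le|v_{au}-WM_a\theta_u|+|(WM_a-B_aW)\theta_u|+|B_a(W\theta_u-v_u)|\le3\beta\eta .$$
Hence the optimal solution has $|N_av_u-v_{au}|_Q\le6\kappa\beta\eta$.

Let $\hat W$ be a basis of $V$ with $\hat W^\top Q\hat W=I$. Set $\hat M_a=\hat W^\top QN_a\hat W$ and $\hat w_a=\hat W^\top Qb_a$. Each $\hat M_a$ is a contraction. The map $\Pi_Q=\hat W\hat W^\top Q$ is the $Q$-orthogonal projection onto $V$, so Eq. (5) gives $|(I-\Pi_Q)v_u|_Q\le\sqrt2\kappa\eta$.

The error $e_u=\hat W\hat\theta_u-v_u$ satisfies
$$e_a=\Pi_Q(b_a-v_a)-(I-\Pi_Q)v_a,$$
$$e_{au}=\Pi_QN_ae_u+\Pi_Q(N_av_u-v_{au})-(I-\Pi_Q)v_{au}.$$
Thus $|e_a|_Q\le(2+\sqrt2)\kappa\eta$, and each further action adds at most $(6\beta+\sqrt2)\kappa\eta$. Adding $\|f_u-x^\top v_u\|_\nu\le\eta$ gives a total of at most $8\kappa\beta T\eta$. ∎

For uniform predictions, nonnegativity of transition probabilities takes the place of coverage.

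**Proof of Theorem 4.** Let $P_a$ and $r_a$ be the transition matrices and reward vectors, and let $\Phi$ have rows $\phi_s^\top$. Take $\mathbf e$ and $p_{t,a}$ as in Definition 3, and square matrices $\mathbf X_{t,a}$ indexed by states, with
$$\sum_a\mathbf X_{1,a}=\mathbf eI,\qquad\sum_a\mathbf X_{t+1,a}=\sum_a\mathbf X_{t,a}P_a .$$
Require orthogonality between different actions as before. In each row of $\mathbf X_{t,a}$, require the inner products of all ordered pairs of entries to be nonnegative and to sum to $p_{t,a}$.

Put $\mathbf v_t=\sum_a\mathbf X_{t,a}r_a$, and let $\mathcal V$ be the set of real vectors $\langle\mathbf e,\mathbf v_t\rangle$, taken entrywise. Linear optimization over $\mathcal V$ takes $T$ semidefinite programs. The choice $\mathbf X_{t,a}=\mathbb 1[a=a_t]P_{a_1}\cdots P_{a_{t-1}}\mathbf e$ shows that $\mathcal V$ contains every $f_u$.

If all rows of a real matrix $E$ have length at most $\epsilon$, expanding the square shows that every row of $\mathbf X_{t,a}E$ has norm at most $\sqrt{p_{t,a}}\,\epsilon$. Hence
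$$\|y^\top\mathbf X_{t,a}E\|\le\|y\|_1\sqrt{p_{t,a}}\,\epsilon .$$
In particular, vectors in $\mathcal V$ have entries in $[-1,1]$. Use this inequality in place of condition 3 in the proof of Lemma 3, with residuals $P_a\Phi-\Phi M_a$ and $r_a-\Phi w_a$. It gives $\|y^\top\mathbf v_t\|\le\|y\|_1\bar\eta$ whenever $y^\top\Phi=0$. By duality, every $v\in\mathcal V$ is entrywise within $\bar\eta$ of the column space of $\Phi$.

Maintain states $c_1,\dots,c_k$ and vectors $v_1,\dots,v_k\in\mathcal V$ for which $U=(v_j(c_i))_{ij}$ is invertible, starting from $k=0$. Set $\hat\phi_s^\top=(v_1(s),\dots,v_k(s))U^{-1}$. Bordering $U$ by a state $s$ and a vector $v\in\mathcal V$ gives a matrix $U'$ with
$$v(s)-\sum_i\hat\phi_s(i)v(c_i)=\det U'/\det U. \tag{6}$$
Every minor of $U'$ is linear or constant in $v$, so its absolute value can be maximized over $s$ and $v$.

While $k<d$, add a pair for which Eq. (6) exceeds $\xi$ in absolute value, and stop if there is none. Once $k=d$, replace $U$ whenever some $d\times d$ submatrix of some $U'$ has more than twice its absolute determinant. This determinant starts above $\xi^d$ and never exceeds $d^d$, so there are at most $d\log_2(d/\xi)$ replacements.

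At termination, consider any invertible $U'$. It is entrywise within $\bar\eta$ of a singular matrix, so
$$1\le\|U'^{-1}\|_2\,(d+1)\bar\eta\le(d+1)^2\,\bar\eta\,\max_{ij}|(U'^{-1})_{ij}|\le(d+1)^2\,\bar\eta\,\frac{2|\det U|}{|\det U'|}.$$
Thus Eq. (6) is at most $2(d+1)^2\bar\eta$ in absolute value. If $U'$ is singular, it is zero. ∎

The proof of Theorem 5 first shows that the sets $\mathcal K_\ell$ are large enough, and then that they stay close to the comparison model.

**Proof of Theorem 5.** Pad chains to $2D$ rows by placing zeros below them, and null chains by placing zeros above them. The ends of length zero are $J$ and $0$.

*Step 1: $\mathcal K_\ell$ contains the end of every padded chain or null chain of length at most $\ell$.* This holds for $\ell=0$, and $J$ and $0$ belong to every $\mathcal K_\ell$. Assume the claim for $\ell$. Let $H_1,\dots,H_k$ be a padded chain or null chain for $a_1\cdots a_k$, where $1\le k\le\ell+1$.

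For $1\le t\le k$, let $N_t$ be the unpadded end of the true chain for $a_{t+1}\cdots a_k$, with $N_k=I$. Put
$$R_1=0,\qquad R_t=(N_{t-1}-B_{a_t}N_t)/(2\beta)\quad(t\ge2).$$
For $t\ge2$, the matrix $R_t$ is the end of a null chain of length at most $\ell$. To see this, consider the list formed by $(I,B_{a_t},b_{a_t})$ followed by $B_{a_t}$ times the true chain for $a_{t+1}\cdots a_k$. Subtract it from the true chain for $a_t\cdots a_k$ and divide by $2\beta$. The initial block becomes zero and consecutive blocks still match. The norm constraints hold because $2\le2\beta$ and $1+\|B_{a_t}\|_2\le2\beta$.

By induction, $H_t\in\mathcal H_{\ell,a_t}$, and $(N_t;R_t)$ is a sum of two elements of $\mathcal K_\ell$. The following sum telescopes:
$$\sum_{t=1}^k\Lambda_{a_t}\big(H_t,(N_t;R_t)\big)=H_k^+\otimes I-H_1^-\otimes B_{a_1}N_1 .$$
Here $H_1^-$ is $J$ or $0$. Expanding one summand in the spanners gives at most $m^2$ coefficients, each of absolute value at most $8$. Hence $H_k^+$ satisfies Eq. (2). Its norm is at most $\beta$, so it lies in $\mathcal K_{\ell+1}$.

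*Step 2: the sets nearly preserve the feature space.* Put
$$\varepsilon=\sqrt C\max(\varepsilon_P,\varepsilon_r),\qquad q=24Tm^2\beta^2,\qquad\Pi=WW^\top,\qquad Z=\operatorname{diag}(I-\Pi,\ I).$$
We will show $\operatorname{Err}(V)\le4\sqrt A\,q^2\beta\varepsilon$, which implies the theorem. Assumption 1 gives $\|f_u\|_\nu\le\beta$, so we may suppose that $\varepsilon\le1/(4q^2)$.

Let $\Delta_\ell=\max_{X\in\mathcal K_\ell}\|ZXW\|_2$, so that $\Delta_0=0$. Define a linear map by $\mathcal F(X\otimes N)=ZX\Pi NW$. Because $ZJ\Pi=0$, it sends the left side of Eq. (2) to $ZXW$. For $H\in\mathcal H_{\ell,a}$ and $S=(N;R)\in\mathcal K_\ell$,
$$\mathcal F(\Lambda_a(H,S))=Z\big(H^+W-H^-\Pi B_aW\big)W^\top NW-ZH^-\Pi\big(B_a(I-\Pi)NW+2\beta RW\big).$$
Eq. (3), applied to $H$ and to $(I,B_a,b_a)$, gives $\|H^+W-H^-\Pi B_aW\|_2\le(1+\beta)\varepsilon$. The first term therefore has norm at most $2\beta^2\varepsilon$.

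Each of $ZH^-\Pi$, $(I-\Pi)NW$, and $RW$ has norm at most $\Delta_\ell$. The second term therefore has norm at most $3\beta\Delta_\ell^2$. Eq. (2) now yields
$$\Delta_{\ell+1}\le q(\varepsilon+\Delta_\ell^2). \tag{7}$$
Since $4q^2\varepsilon\le1$, induction gives $\Delta_\ell\le2q\varepsilon$ for all $\ell$.

*Step 3: the output.* Eq. (3) gives $|w_a|\le|b_a|+\varepsilon\le2\beta$. Thus every $H\in\mathcal H_{T-1,a}$ satisfies
$$|Zh|\le\varepsilon+\Delta_{T-1}|w_a|\le5q\beta\varepsilon . \tag{8}$$
The matrix in step 4 of the algorithm has at most $Am$ columns, each within $5q\beta\varepsilon$ of the column space of $W$. Its $(d+1)$st singular value is at most $5\sqrt{Am}\,q\beta\varepsilon$. By Step 1, $v_u$ is a combination of these columns with a coefficient vector of length at most $2\sqrt m$. Hence $v_u$ is within $10\sqrt A\,mq\beta\varepsilon$ of $V$.

It remains to bound $g=f_u-x^\top v_u$. If $\|g\|_\nu>0$, take $y=(g/\|g\|_\nu,0,\dots,0)$ in the proof of Lemma 2. This gives a null chain whose output has first entry $\|g\|_\nu$. Step 1 and Eq. (8) give $\|g\|_\nu\le5q\beta\varepsilon$. The total error is at most $15\sqrt A\,mq\beta\varepsilon\le4\sqrt A\,q^2\beta\varepsilon$. ∎

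**Proof of Corollary 1.** We use the matrix Chernoff bound (Tropp, 2012). An average of $n$ independent positive semidefinite $p\times p$ matrices with mean $I$ and norm at most $L$ lies between $I/2$ and $3I/2$, except with probability at most $2pe^{-n/(10L)}$. Apply it to $zz^\top+\lambda I$, multiplied on both sides by $(\Xi_a+\lambda I)^{-1/2}$. With probability at least $1-\delta$, for all $a$,
$$\Xi_a\preceq2(\hat\Xi_a+\lambda I)\preceq3(\Xi_a+\lambda I).$$
Assumption 1 then holds for the input matrices. The squared errors of any model become at most $3\varepsilon_P^2+3\lambda\max_a\|G_a\|_F^2$ and $3\varepsilon_r^2+3\lambda\max_a|g_a|^2$.

A contractive model has $\|G_a\|_F^2\le2\|W\|_F^2$ and $|g_a|\le1+\omega\|W\|_F$, which gives the first statement.

For the second, choose an orthonormal basis $W$ of the exact feature space. Bessel's inequality gives $\|M_a\|_F,|w_a|\le\rho$. The population errors consist only of variance, so their squares are at most $\rho^2/n_0$. For the input matrices, both squared errors are at most $3\rho^2/n_0+3\lambda(d+\rho^2)$, and $\beta^2\le3C(\rho^2+\lambda)$. Theorem 5 completes the proof. ∎

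## Appendix B. Numerical Precision

Every feasible set above lies in a ball of explicit radius. Allow each equation and matrix inequality to be violated by $\zeta$. The enlarged set contains a ball of radius $\zeta/\mathrm{poly}$ around every exactly feasible point. The ellipsoid method therefore solves the weak optimization problem in time polynomial in the input size, $T$, and $\log(1/\zeta)$ (Grötschel et al., 1988). The enlarged sets are full-dimensional, so the spanner computations also take polynomially many steps.

True chains remain feasible. The upper bounds use the constraints through triangle inequalities and expansions of squared norms. Each bound consequently grows by at most $\sqrt\zeta$ times a polynomial in the problem parameters and the norms of the comparison model. In Theorem 5, the slack enters Eq. (7) in the same way as $\varepsilon$. In Theorem 4, the determinants of $U$ exceed $\xi^d$, so polynomially many bits suffice there as well. All guarantees thus hold up to an arbitrarily small additive term, at a cost polynomial in its logarithm.
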